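# Cluster sets of kernel regression estimators at exceptional points, uniformly in the bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dony and Einmahl proved a bounded law of the iterated logarithm for kernel regression estimators at a fixed point, uniformly in the bandwidth. Its null set depends on the point. We determine all cluster sets that the standardized estimator can have when the point varies. At a fixed point the cluster set is the ball of radius $\sqrt2$. With probability one, the sets that occur at some point are exactly the closed connected sets containing the unit ball, and each of them occurs on a set of full Hausdorff dimension. This characterization needs only a second moment condition.

*Keywords and phrases:* kernel estimation, uniform in bandwidth, law of the iterated logarithm, cluster set, exceptional points, Hausdorff dimension.

*AMS subject classifications:* 62G08, 60F15, 28A78.

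## 1. Introduction

Suppose that we observe i.i.d. copies $(X_i,Y_i)$, $i\ge1$, of a random vector $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has a density $f_X$. Given a measurable function $\varphi$, a kernel $K$ and a bandwidth $h>0$, put
$$\hat\varphi_{n,h}(t)=\frac1{nh^d}\sum_{i=1}^n\varphi(Y_i)K\Big(\frac{t-X_i}h\Big).$$
The choice $\varphi\equiv1$ gives the kernel density estimator $\hat f_{n,h}$, and $\hat\varphi_{n,h}/\hat f_{n,h}$ is the Nadaraya–Watson estimator of $\mathbb E[\varphi(Y)|X=t]$.

For a fixed point $t$ and a deterministic bandwidth sequence, laws of the iterated logarithm (LIL) are due to Hall [14], Deheuvels and Mason [6] and Einmahl and Mason [11]. To cover data-driven bandwidths, Dony and Einmahl [8] showed that
$$\limsup_{n\to\infty}\sup_{a_n\le h\le b_0}\frac{\sqrt{nh^d}\,|\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)|}{\sqrt{\log\log n}}<\infty\quad\text{a.s.},\tag{1.1}$$
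even uniformly over a class of functions $\varphi$. Here $a_n^d=cn^{-1}(\log n)^{2/(p-2)}$ if the conditional moments of order $p>2$ are bounded near $t$.

The null set in (1.1) depends on $t$. Bounds that are uniform in $t$ require the larger factor $|\log h|\vee\log\log n$ (see [13], and [23] for exact constants), and so they say little about what happens at individual points on the scale of (1.1).

Exceptional points have been studied from two sides. The *fast points* of Brownian motion were found by Orey and Taylor [21]. The work closest to ours is their functional version for empirical increments by Deheuvels and Mason [7]. For one bandwidth sequence, and on the scale $|\log h|$, they compute the dimension of the set of points at which a given function is a cluster point. *Slow points*, where the fluctuations are unusually small, go back to Kahane (see [15]). For recent results we refer to Khoshnevisan and Lee [17, 18]. Results of the first kind place a point in the cluster set, and results of the second kind bound the cluster set from outside.

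In this paper we ask which sets can be the *entire* cluster set in (1.1) at some point $t$. We know of no published answer to this question. We show that there are only two restrictions: the set must contain the limit set of the classical LIL, and it must be connected. A single sample sequence realizes all sets with these two properties.

## 2. Main result

We treat finitely many functions jointly, so that $\varphi:\mathbb R\to\mathbb R^q$. Let $I$ and $J$ be compact cubes in $\mathbb R^d$, with $I$ in the interior of $J$. We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball of $\mathbb R^q$, $Lx=\log(x\vee e)$ and $LLx=L(Lx)$. Our assumptions are the following.

**(K)** $K$ is Lipschitz continuous, vanishes outside $[-1/2,1/2]^d$, and $\int K=1$.

**(M)** $f_X$ is bounded on $J$, and there is a random variable $W\ge0$ with $\mathbb EW^2<\infty$ such that $\mathbb P\{|\varphi(Y)|>y\,|X=x\}\le\mathbb P\{W>y\}$ for $x\in J$, $y>0$.

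**(V)** $\Sigma(x):=\|K\|_2^2f_X(x)\,\mathbb E[\varphi(Y)\varphi(Y)^T|X=x]$ is continuous and positive definite on $J$.

**(A)** Eventually $a_n$ is non-increasing and $na_n^d\ge1$. Moreover, $\log(1/a_n)/LLn\to\infty$.

Compared with [8], we ask more of the kernel and the function class, and less of the moments and the bandwidths. Set
$$\xi_{n,h}(t)=\sqrt{\frac{nh^d}{2LLn}}\;\Sigma(t)^{-1/2}\big(\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t)\big).$$
At a random point $t$, the centering is the deterministic function $\mathbb E\hat\varphi_{n,h}(\cdot)$ evaluated at $t$.

To allow infinite limits, let $\overline{\mathbb R}{}^q$ be the completion of $\mathbb R^q$ under the metric
$$\varrho(z,z')=\Big|\frac z{1+|z|}-\frac{z'}{1+|z'|}\Big|.$$
This compact space has one point at infinity in each direction, and $\overline{\mathbb R}{}^1=[-\infty,\infty]$. The *cluster set* $\mathcal C(t)$ consists of all limits in $\overline{\mathbb R}{}^q$ of sequences $\xi_{n_k,h_k}(t)$ with $n_k\to\infty$ and $a_{n_k}\le h_k\to0$. Call a set $A\subset\overline{\mathbb R}{}^q$ *admissible* if it is closed, connected and contains $\mathbb B$.

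**Theorem 2.1 (The possible cluster sets).** *Assume (K), (M), (V) and (A). On one event of probability one the following holds.*

*(a) For every $t\in I$, the set $\mathcal C(t)$ is admissible.*

*(b) For every admissible set $A$, the set $\{t\in I:\mathcal C(t)=A\}$ has Hausdorff dimension $d$.*

Thus for $q=2$ there are points whose cluster set is the unit disc with a spiral attached. By contrast, the cluster sets in the generalized LIL for sums of i.i.d. vectors are symmetric and star-shaped [9]. The last condition in (A) cannot be omitted. If $\varphi$ is bounded and $\log(1/a_n)=O(LLn)$, then all the sets $\mathcal C(t)$ lie in one bounded set, by [13].

For comparison we identify the cluster set at a fixed point. The radius is the expected one. It appears in Csáki's LIL for the standardized empirical process [4], and as an upper bound in Varron's functional result [22].

**Proposition 2.2 (The cluster set at a fixed point).** *Assume (K) and (V), and suppose that $f_X$ and $\mathbb E[|\varphi(Y)|^p|X=\cdot\,]$ are bounded on $J$ for some $p>2$. Let $a_n^d=cn^{-1}(\log n)^{2/(p-2)}$ with $c>0$. Then for each $t\in I$ we have $\mathcal C(t)=\sqrt2\,\mathbb B$ almost surely.*

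So Theorem 2.1 provides cluster sets that are smaller than the typical one, larger, or smaller in some directions and larger in others. For $q=1$ it gives all possible constants in (1.1).

**Corollary 2.3 (The possible LIL constants).** *Under the assumptions of Theorem 2.1 with $q=1$, let*
$$\lambda_\pm(t)=\lim_{b\downarrow0}\limsup_{n\to\infty}\sup_{a_n\le h\le b}\pm\xi_{n,h}(t).$$
*Almost surely, the range of $t\mapsto(\lambda_-(t),\lambda_+(t))$ on $I$ is $[1,\infty]^2$, and each value is taken on a set of Hausdorff dimension $d$.*

The proof also yields points at which $LLn$ can be replaced by the iterated logarithm of the local sample size.

**Proposition 2.4 (Hartman–Wintner points).** *Assume (K), (M) and (V). Almost surely, the set of $t\in I$ such that*
$$\limsup_{h\to0,\ nh^d\to\infty}\frac{\sqrt{nh^d}\,|\Sigma(t)^{-1/2}(\hat\varphi_{n,h}(t)-\mathbb E\hat\varphi_{n,h}(t))|}{\sqrt{2LL(nh^d)}}=1\tag{2.1}$$
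*has Hausdorff dimension $d$. If $\varphi=(\varphi_1,1)$, then at each such point the Nadaraya–Watson estimator converges to $\mathbb E[\varphi_1(Y)|X=t]$ along every bandwidth sequence with $h_n\to0$ and $nh_n^d\to\infty$.*

At a fixed point these two conditions on $h_n$ do not suffice for strong consistency, even of the density estimator [5].

The main difficulty in Theorem 2.1(b) is to force very unlikely fluctuations at a point while suppressing the ordinary ones, at all bandwidths and all sample sizes. We assign these two tasks to independent parts of a Poissonized sample, in the manner of sprinkling in percolation theory. The bulk of the sample is kept quiet on a Cantor set, by a branching argument of the kind used in [15, 3]. Thin subsamples then trace prescribed curves at suitable points of this set. We find these points by weighting with likelihood ratios, as in the construction of multiplicative chaos [16, 2]. Section 3 contains the tools and Section 4 the proofs.

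## 3. Poisson inequalities and auxiliary results

We use pointwise measurable and VC-type classes as defined in [8], and write $C$ for constants whose value may change. The following statement combines Theorem 3.2 and Fact 4.1 of [8]. Its second part is due to Einmahl and Li [10].

**Fact 3.1.** Let $\mathcal G$ be a pointwise measurable VC-type class with envelope $G$. Let $Z,Z_1,\dots,Z_n$ be i.i.d., and put $T_n=\sup_{g\in\mathcal G}|\sum_{i\le n}(g(Z_i)-\mathbb Eg(Z))|$. Then $\mathbb ET_n\le C(n\mathbb EG^2(Z))^{1/2}$, where $C$ depends only on the VC constants. Further, for $p>2$ and $\delta,y>0$,
$$\mathbb P\{T_n\ge2\mathbb ET_n+y\}\le\exp\Big(-\frac{y^2}{(2+\delta)n\sup_g\mathbb Eg^2(Z)}\Big)+C_{p,\delta}\frac{n\mathbb EG^p(Z)}{y^p}.$$

Let $\Pi$ be a Poisson process with finite intensity measure $\Lambda$. Apply Fact 3.1 to variables whose law is $\Lambda/n$ plus an atom at an extra point where all functions vanish. The resulting point processes converge to $\Pi$ in total variation. Hence
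$$\mathbb P\Big\{\sup_g|(\Pi-\Lambda)(g)|>C\Lambda(G^2)^{1/2}+y\Big\}\le\exp\Big(-\frac{y^2}{(2+\delta)\sup_g\Lambda(g^2)}\Big)+C_{p,\delta}\frac{\Lambda(G^p)}{y^p}.\tag{3.1}$$

From now on our Poisson processes have points $(s,x,y)\in(0,\infty)\times\mathbb R^d\times\mathbb R$, and $P$ is the law of $(X,Y)$. With $g_{t,h}(x,y)=\Sigma(t)^{-1/2}\varphi(y)K((t-x)/h)$, define
$$M_u(t,h)=\int\mathbf 1\{s\le u\}\,g_{t,h}(x,y)\,d(\Pi-\Lambda),\qquad\zeta_{u,h}(t)=\frac{M_u(t,h)}{\sqrt{2uh^dLLu}}.$$
Let $\Psi_p(y)=\sup_{x\in J}\mathbb E[\min(1,|\varphi(Y)|/y)^p|X=x]$. If $(N_k)$ is a geometric progression with ratio $\omega>1$, then $\sum_kN_k\min(1,z/\sqrt{N_k})^3\le C_\omega z^2$ for $z\ge0$, as one sees by splitting the sum at $N_k=z^2$. Therefore (M) gives
$$\sum_kN_k\Psi_3(\lambda\sqrt{N_k})\le C_\omega\lambda^{-2}\,\mathbb EW^2,\qquad\lambda>0.\tag{3.2}$$
For a cube $Q$, let $Q^*$ be the open concentric cube with three times its side length.

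**Lemma 3.2.** *Let $\epsilon>0$, $0<\kappa<1$ and $p>2$. There are $r_0(\epsilon)>0$ and $C=C(\epsilon,\kappa,p)$ with the following property. If $\Lambda\le\rho\,ds\otimes P$ for some $\rho>0$, $Q\subset I$ is a cube of side $r\le r_0(\epsilon)$, $v,\lambda>0$ and $N=\rho vr^d$, then*
$$\mathbb P\Big\{\sup_{t\in Q,\ \kappa r\le h\le r,\ u\le v}\frac{|M_u(t,h)|}{\sqrt{\rho vh^d}}>(1+\epsilon)\lambda\Big\}\le Ce^{-\lambda^2/2}+CN\Psi_p(\lambda\sqrt N).$$

*Proof.* Let $\mathcal G$ consist of the functions $(r/h)^{d/2}\langle e,g_{t,h}(x,y)\rangle\mathbf 1\{s\le u\}$, with $|e|=1$ and $t,h,u$ as in the statement. This class is pointwise measurable, with envelope $G=C|\varphi(y)|\mathbf 1\{x\in Q^*,s\le v\}$.

Each member is the product of a linear form in $\varphi(y)$ with bounded coefficients, the indicator of a half-line, and a kernel factor. After $Q$ is rescaled to the unit cube, the kernel factor is Lipschitz in $(t,h)\in[0,1]^d\times[\kappa,1]$ for the supremum norm. So $\mathcal G$ is of VC type, with constants independent of $Q$ and $v$ (see Lemma A.1 of [12]).

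Choose $\delta>0$ with $(2+\delta)(1+\delta)\le2(1+\epsilon/2)^2$. By (V) and (M) we have, for $r$ small enough and any $y_0>0$,
$$\sup_g\Lambda(g^2)\le(1+\delta)N,\qquad\Lambda(G^2)\le CN,\qquad\Lambda\big(\min(1,G/y_0)^p\big)\le CN\Psi_p(y_0).$$
Take $y_0=\lambda\sqrt N$. The set $\{G>y_0\}$ contains a point of $\Pi$ with probability at most $CN\Psi_p(y_0)$, and it contributes at most $\Lambda(G^2)/y_0$ to the centering. On $\{0<G\le y_0\}$ apply (3.1) with $y=(1+\epsilon/2)y_0$. Outside an event of the stated probability we obtain
$$\sup_g|(\Pi-\Lambda)(g)|\le\big(C+C/\lambda+(1+\epsilon/2)\lambda\big)\sqrt N.$$
This proves the lemma for all $\lambda$ above a constant. For smaller $\lambda$ it is trivial once $C$ is enlarged. □

Fix $r_*\le r_0(1)\wedge1$, smaller than the side of $I$, and let
$$\Delta=\{(u,h):0<h\le r_*,\ 2uh^d\ge1\}.$$

**Lemma 3.3 (A quiet Cantor set).** *Let $0<\beta<d$ and $0<\delta\le1/64$. There are constants $\alpha>\beta$, $C_0$ and $C_1$ with the following property. Let $\Lambda\le ds\otimes P$, and let $v_1,v_2,\dots$ be any positive numbers. With probability at least $1-2\delta$ there are a compact set $S\subset I$ and a probability measure $\mu$ on $S$, both determined by $\Pi$, such that*
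$$\mu\{t':|t'-t|\le r\}\le C_0r^\alpha,\qquad t\in\mathbb R^d,\ r>0,\tag{3.3}$$
*and every $t\in S$ satisfies the following two conditions.*

*(i) For each $\epsilon>0$ there are $b,c>0$ such that*
$$|M_u(t,h)|\le\sqrt{uh^d}\,\Big((1+\epsilon)\sqrt{2LL(uh^d)}+c\Big),\qquad(u,h)\in\Delta,\ h\le b.$$

*(ii) $|M_u(t,h)|\le C_1m\sqrt{v_mh^d}$ for all $m\ge1$, $u\le v_m$ and $h\le r_*$.*

*Proof.* Take an even integer $\ell\ge4$ so large that $\alpha:=\log(\ell^d/2)/\log(3\ell)>\beta$. Put $\kappa=1/(3\ell)$. We use Lemma 3.2 with $\rho=1$ and $p=3$.

*Step 1: one cube.* Let $Q\subset I$ be a closed cube of side $r\le r_*$. In this step $t$ ranges over $Q$ and $h$ over $[\kappa r,r]$. Let $F_0(Q)$ be the event that (ii) fails for some such $t$ and $h$. By Lemma 3.2 and (3.2), $\mathbb P(F_0(Q))\le C\sum_m(C_1m)^{-2}$, which is at most $\delta/2$ for $C_1$ large.

Given $\epsilon>0$, put $\omega=(1+\epsilon)^{2/5}$ and suppose that $r\le r_0(\omega-1)$. For $k\ge1$ apply Lemma 3.2 with
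$$v=u_k:=\omega^kr^{-d}/2,\qquad\lambda=\lambda_k:=\omega\sqrt{2\log k}+\lambda_0.$$
By (3.2), the resulting bounds add up to at most $Ce^{-\lambda_0^2/2}+C\lambda_0^{-2}$. Outside an event of this probability,
$$|M_u(t,h)|\le\omega^{3/2}\lambda_k\sqrt{uh^d},\qquad u_{k-1}\le u\le u_k,\ k\ge1.$$
These intervals cover all $u$ with $(u,h)\in\Delta$. On the $k$-th one, $uh^d\ge\kappa^d\omega^{k-1}/2$, so that $\log k\le LL(uh^d)+C$.

Take $\epsilon=1/j$ and $\lambda_0$ large. We obtain constants $r_j,c_j$ such that, if $r\le r_j$, the inequality in (i) with $c=c_j$ fails only on an event $F_j(Q)$ of probability at most $\delta2^{-j-1}$. Let $F(Q)$ be the union of $F_0(Q)$ and those $F_j(Q)$ for which $r\le r_j$. Then $\mathbb P(F(Q))\le\delta$, and $F(Q)$ depends only on the points of $\Pi$ with $x\in Q^*$.

*Step 2: the tree.* Divide $Q$ into $\ell^d$ congruent cubes, and take in each the concentric cube of one third the side length. These are the *children* of $Q$. They have side $\kappa r$, and their enlargements $(Q')^*$ are disjoint subsets of $Q$.

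Call $Q$ *$0$-good* if $F(Q)$ does not occur, and *$(k+1)$-good* if in addition at least half of its children are $k$-good. We claim that a cube fails to be $k$-good with probability at most $2\delta$. This holds for $k=0$. Different children are $k$-good independently, so the claim for $k$ bounds the corresponding probability for $k+1$ by
$$\delta+2^{\ell^d}(2\delta)^{\ell^d/2}\le\delta+(8\delta)^2\le2\delta.$$

Hence a fixed cube of side $r_*$ is, with probability at least $1-2\delta$, $k$-good for all $k$. Any cube with this property has at least $\ell^d/2$ children with the same property. Keep the first $\ell^d/2$ of them in a fixed order, and iterate. Let $S$ be the limit set, and let $\mu$ give equal mass to the retained cubes of each generation. A cube of side $\kappa^kr_*$ then has mass $\kappa^{\alpha k}$, which gives (3.3). Conditions (i) and (ii) hold because $F(Q)$ occurs for no retained cube. □

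The last lemma will allow us to steer the estimator in the sample size and the bandwidth at once. Let $\Theta$ be the space of continuous $\mathbb R^q$-valued functions with compact support in $(1,\infty)\times(\mathbb R^d\setminus\{0\})$, and put
$$T\theta(v,b)=\frac1{\sqrt{vb^d}}\int_0^v\!\!\int K(z/b)\,\theta(s,z)\,dz\,ds,\qquad\theta\in\Theta.$$
This function vanishes if $v$ is close to $1$ or $b$ is small, and it is $O((vb^d)^{-1/2})$. So it belongs to $C_0((1,\infty)\times(0,\infty);\mathbb R^q)$, the space of continuous functions vanishing at infinity.

**Lemma 3.4.** *The range of $T$ is dense in this space for the supremum norm.*

*Proof.* Take $\theta(s,z)=\theta_1(s)\theta_2(z)e$ with $e\in\mathbb R^q$. Then $T\theta$ factorizes, and by the Stone–Weierstrass theorem it suffices to prove density for each factor. In the first variable, any compactly supported $C^1$ function $f$ is obtained from $\theta_1=(\sqrt s\,f)'$.

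For the second variable, let $\nu$ be a finite signed measure on $(0,\infty)$ that annihilates all functions $b\mapsto b^{-d/2}\int K(z/b)\theta_2(z)\,dz$. Then $\int b^{-d/2}K(z/b)\,\nu(db)=0$ for almost all $z$. Integrating against $|z|^{-d/2+i\omega}dz$, which Fubini's theorem permits, we get
$$\int K(z)|z|^{-d/2+i\omega}dz\cdot\int b^{i\omega}\nu(db)=0,\qquad\omega\in\mathbb R.$$
The function $w\mapsto\int K(z)|z|^wdz$ is analytic for $\operatorname{Re}w>-d$ and equals $1$ at $w=0$. Its zeros are therefore isolated, and by continuity $\int b^{i\omega}\nu(db)=0$ for all $\omega$. Thus $\nu=0$, and the Hahn–Banach theorem completes the proof. □

## 4. Proof of Theorem 2.1 and the related results

Let $\tau_1<\tau_2<\cdots$ be the arrival times of a unit rate Poisson process independent of the sample. In this section $\Pi=\{(\tau_i,X_i,Y_i)\}$, which is a Poisson process with intensity $ds\otimes P$. For $\tau_n\le u<\tau_{n+1}$,
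$$\sqrt{2nh^dLLn}\;\xi_{n,h}(t)-M_u(t,h)=(u-n)\,\mathbb Eg_{t,h}(X,Y)=O\big(h^d\sqrt{nLLn}\big)\tag{4.1}$$
almost surely, uniformly in $t\in I$ and $h\le r_*$. Here we used the classical LIL for $\tau_n$. Since $\varrho(cz+z',z)\le|c-1|+|z'|$ for $c>0$, it follows that for such $u$,
$$\varrho\big(\xi_{n,h}(t),\zeta_{u,h}(t)\big)\to0\quad\text{as }n\to\infty,\ h\to0,\text{ uniformly in }t\in I.\tag{4.2}$$

### 4.1. Proof of part (a)

We need the compact LIL in Banach spaces (see Chapter 8 of [20]).

**Fact 4.1.** Let $S_n$ be the partial sums of i.i.d. centered random elements of a separable Banach space, with square integrable norm. If $S_n/\sqrt n$ is bounded in probability, then almost surely $S_n/\sqrt{2nLLn}$ is relatively compact, and its cluster set is the unit ball of the reproducing kernel Hilbert space.

For fixed $b\le r_*$, this applies to the centered version of $t\mapsto g_{t,b}(X,Y)$ in $C(I;\mathbb R^q)$, by the moment bound in Fact 3.1. Evaluation at $t$ is continuous. So almost surely, for all $t\in I$ and all rational $b\le r_*$, the sequence $(\xi_{n,b}(t))_n$ is bounded and has cluster set $V_b(t)^{1/2}\mathbb B$, where $V_b(t)=b^{-d}\operatorname{Cov}g_{t,b}(X,Y)$. By (V), $V_b(t)$ tends to the identity as $b\to0$. A diagonal argument gives $\mathbb B\subset\mathcal C(t)$. The set $\mathcal C(t)$ is clearly closed.

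Now let $z=\lim\xi_{n_k,h_k}(t)\in\mathcal C(t)$. If rational numbers $b_k\ge h_k$ tend to zero slowly enough, then $\limsup_k|\xi_{n_k,b_k}(t)|\le1$. The sets $\{\xi_{n_k,h}(t):h_k\le h\le b_k\}$ are compact and connected, since $K$ is continuous. A subsequence of them converges in the Hausdorff metric of $\overline{\mathbb R}{}^q$. The limit is a connected subset of $\mathcal C(t)$ that contains $z$ and meets $\mathbb B$. Hence $\mathcal C(t)$ is connected. □

### 4.2. Tracing a curve with a thin subsample

Fix continuous functions $\chi_1,\chi_2:(0,\infty)\to[0,1]$. We require that $\chi_1$ vanishes outside $[2,3]$ and equals $1$ near $5/2$, and that $\chi_2$ vanishes outside $[1,2]$ and attains the value $1$. Put $\chi(v,b)=\chi_1(v)\chi_2(b)$.

**Lemma 4.2.** *Let $0<\epsilon<1$, and let $\gamma_1,\dots,\gamma_m:[0,1]\to\mathbb R^q$ be continuous with $\gamma_i(0)=0$. There are $R\ge3$, $\eta\in(0,1)$ and $c>0$ with the following property. For an integer $n$, put $H=\sqrt{a_n}$, let $\Pi'$ be a Poisson process with intensity $\Lambda=\eta\mathbf 1\{n<s\le Rn\}\,ds\otimes P$, and let $\zeta'$ be the associated field. Consider the compact random sets*
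$$E_i=\Big\{t\in I:\sup_{(u,h)\in\Delta}\big|\zeta'_{u,h}(t)-\gamma_i\big(\chi(u/n,h/H)\big)\big|\le\epsilon\Big\},\qquad i\le m.$$
*For all large $n$ there are positive continuous random fields $D_i(t)$, $t\in I$, determined by $\Pi'$, such that*

*(i) $\mathbb ED_i(t)=1$ and $\mathbb ED_i(t)^2\le(\log n)^c$;*

*(ii) $D_i(t)$ and $D_i(t')$ are independent if $|t-t'|>2RH$;*

*(iii) $\sup_{t\in I}\mathbb E[D_i(t)\mathbf 1\{t\notin E_i\}]\to0$ as $n\to\infty$.*

*Proof.* By Lemma 3.4 there are $\theta_i\in\Theta$ with $\|T\theta_i-\gamma_i\circ\chi\|_\infty\le\epsilon/3$. Choose $R\ge3$ so that all $\theta_i$ vanish unless $s<R$ and $|z|<R$, and set $\eta=\epsilon^2/(144R)$. We fix $i$ and drop it from the notation. Define
$$\psi_t(s,x,y)=\frac{\|K\|_2^2}\eta\sqrt{\frac{2LLn}{nH^d}}\,\Big\langle\theta\Big(\frac sn,\frac{t-x}H\Big),\Sigma(t)^{-1/2}\varphi(y)\Big\rangle\mathbf 1\{|\varphi(y)|\le n^{1/8}\}.$$
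By (A) we have $nH^d\ge\sqrt n$, so that $|\psi_t|\le1/2$ for large $n$. Let
$$D(t)=e^{-\Lambda(\psi_t)}\prod_{(s,x,y)\in\Pi'}\big(1+\psi_t(s,x,y)\big).$$
This is the density of a probability $\mathbb P_t$ under which $\Pi'$ is a Poisson process with intensity $(1+\psi_t)\Lambda$. Moreover, $\mathbb ED(t)^2=\exp\Lambda(\psi_t^2)$.

By (M) and (V), the matrix
$$A_n(t,x)=\|K\|_2^2f_X(x)\,\Sigma(t)^{-1/2}\,\mathbb E\big[\varphi(Y)\varphi(Y)^T\mathbf 1\{|\varphi(Y)|\le n^{1/8}\}\,\big|X=x\big]\,\Sigma(t)^{-1/2}$$
tends to the identity, uniformly in $t\in I$ and $|x-t|\le RH$. A change of variables now gives $\Lambda(\psi_t^2)\le cLLn$, which proves (i). Property (ii) holds because $\psi_t$ and $\psi_{t'}$ then have disjoint supports.

For (iii) we must show that $\mathbb P_t\{t\notin E\}\to0$ uniformly in $t$. Write the numerator of $\zeta'_{u,h}(t)$ as $\widetilde M_u(t,h)+B_u(t,h)$, where $\widetilde M$ is centered with respect to $(1+\psi_t)\Lambda$ and
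$$B_u(t,h)=\int\mathbf 1\{s\le u\}\,g_{t,h}\,\psi_t\,d\Lambda.$$
Both terms vanish for $u\le n$, as does $\gamma(\chi(u/n,h/H))$. So assume $u>n$.

*The drift.* With $v=u/n$ and $b=h/H$,
$$\frac{B_u(t,h)}{\sqrt{2uh^dLLu}}=\sqrt{\frac{LLn}{LLu}}\;\frac1{\sqrt{vb^d}}\int_0^v\!\!\int K(z/b)A_n(t,t-Hz)\theta(s,z)\,dz\,ds.$$
The integrand vanishes for small $b$, so replacing $A_n$ by the identity causes an error that is uniformly $o(1)$. The factor $\sqrt{LLn/LLu}$ is at most $1$ and tends to $1$ for bounded $v$, while $\sup_b|T\theta(v,b)|\to0$ as $v\to\infty$. Hence the left side is within $\epsilon/3$ of $T\theta(v,b)$ for large $n$, uniformly in $t,u,h$.

*The noise.* It remains to show that, with $\mathbb P_t$-probability tending to one uniformly in $t$,
$$|\widetilde M_u(t,h)|\le\frac\epsilon3\sqrt{2uh^dLLu},\qquad(u,h)\in\Delta,\ u>n.\tag{4.3}$$
Note that $\widetilde M_u$ is constant for $u\ge Rn$. For each $r=2^{-j}r_*\ge n^{-1/d}$, apply Lemma 3.2 to a cube of side $r$ containing $t$. Use the value $1$ for its parameter $\epsilon$, together with $\kappa=1/2$, $p=3$, $\rho=2\eta$, $v=Rn$ and $\lambda=2\sqrt{LLn}$.

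There are $O(\log n)$ such values of $r$. By (3.2), the total probability of the exceptional events is $O(1/\log n)+O(1/LLn)$. Outside these events,
$$|\widetilde M_u(t,h)|\le4\sqrt{2\eta Rnh^dLLn}=\frac\epsilon3\sqrt{2nh^dLLn},\qquad n^{-1/d}\le h\le r_*.$$

For $h<n^{-1/d}$ we have $|g_{t,h}(x,y)|\le C|\varphi(y)|\mathbf 1\{|x-t|\le\sqrt d\,n^{-1/d}\}$. So the supremum of $|\widetilde M_u(t,h)|$ over these $h$ and all $u$ has bounded $\mathbb P_t$-expectation. The right side of (4.3) is at least $(\epsilon/3)\sqrt{LLn}$, and Markov's inequality completes the proof. □

### 4.3. Proof of part (b)

Fix $0<\beta<d$ and $0<\delta\le1/64$, and take $\alpha,C_0,C_1$ from Lemma 3.3. Enumerate the polygonal paths in $\mathbb R^q$ that start at $0$ and have rational vertices as $\gamma_1,\gamma_2,\dots$. Let $\Gamma_i=\gamma_i([0,1])$.

For each $m$, Lemma 4.2 applied to $\gamma_1,\dots,\gamma_m$ and $\epsilon=2^{-m}$ gives constants $R_m,\eta_m,c_m$. We shall choose deterministic integers $n_m$ with
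$$n_m>R_{m-1}n_{m-1},\qquad LLn_m\ge m^3.\tag{4.4}$$
Let $\Pi_1,\Pi_2,\dots$ be independent Poisson processes as in that lemma, with $n=n_m$ for $\Pi_m$. Denote the associated objects by $H_m$, $\zeta^m$, $E_{m,i}$ and $D_{m,i}$.

*Step 1: choice of the $n_m$.* Let $\mu$ be any non-random probability measure on $I$ satisfying (3.3). A *word* is a finite or infinite sequence $(i_1,i_2,\dots)$ with $1\le i_l\le l$. Put $\mu_\emptyset=\mu$. For a word $w$ of length $m-1$ and $i\le m$, define measures by
$$\mu_{wi}=D_{m,i}\mathbf 1_{E_{m,i}}\,\mu_w,\qquad\nu_{wi}=(D_{m,i}-1)\,\mu_w.$$
Let $\|\nu\|_\beta^2=\iint|t-t'|^{-\beta}\nu(dt)\nu(dt')$. The Riesz kernel is positive definite [19], so $\|\cdot\|_\beta$ is a norm on the signed measures with bounded $\mu$-density. Since $0\le\mu_{wi}\le\mu_w+\nu_{wi}$,
$$\|\mu_{wi}\|_\beta\le\|\mu_w\|_\beta+\|\nu_{wi}\|_\beta.$$
We also have
$$\mu_{wi}(I)=\mu_w(I)+\nu_{wi}(I)-\int_{I\setminus E_{m,i}}D_{m,i}\,d\mu_w.\tag{4.5}$$

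The covariance of $D_{m,i}(t)$ and $D_{m,i}(t')$ vanishes for $|t-t'|>2R_mH_m$. By independence of the stages, Lemma 4.2(i) and (3.3), we get for large $n_m$
$$\begin{aligned}\mathbb E\|\nu_{wi}\|_\beta^2+\mathbb E\,\nu_{wi}(I)^2&\le\prod_{l\le m}(\log n_l)^{c_l}\iint_{|t-t'|\le2R_mH_m}\big(1+|t-t'|^{-\beta}\big)\mu(dt)\mu(dt')\\&\le C(R_mH_m)^{\alpha-\beta}\prod_{l\le m}(\log n_l)^{c_l}.\end{aligned}$$
For fixed $n_1,\dots,n_{m-1}$ this tends to $0$ as $n_m\to\infty$, by the last condition in (A). The expectation of the integral in (4.5) also tends to $0$, by Lemma 4.2(iii) and because $\mathbb E\mu_w(I)\le1$. These bounds depend on $\mu$ only through $\alpha$ and $C_0$.

There are only $m!$ words of length $m$. By Markov's inequality we can therefore choose $n_1,n_2,\dots$ successively, subject to (4.4) and independently of $\mu$, so that with probability at least $1-\delta$,
$$\|\mu_{wi}\|_\beta\le\|\mu_w\|_\beta+4^{-m},\qquad\mu_{wi}(I)\ge\mu_w(I)-4^{-m}\tag{4.6}$$
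for all $m$ and all words $wi$ of length $m$.

*Step 2: splitting the sample.* We now realize the $\Pi_m$ inside $\Pi$. Assign each point of $\Pi$ with $n_m<s\le R_mn_m$ to $\Pi_m$ with probability $\eta_m$, independently. Let $\Pi_0$ consist of all remaining points. Then $\Pi_0,\Pi_1,\dots$ are independent Poisson processes, and $\zeta=\zeta^0+\sum_{m\ge1}\zeta^m$.

Apply Lemma 3.3 to $\Pi_0$ with $v_m=3n_m$ to obtain $S$ and $\mu$. Then apply Step 1 to this $\mu$, conditionally on $\Pi_0$. With probability at least $1-3\delta$, the conclusions of Lemma 3.3 and of part (a) hold together with (4.2), (4.6) and $\tau_n/n\to1$. The rest of the argument is deterministic on this event.

For an infinite word $\mathbf i=(i_1,i_2,\dots)$, put
$$S_{\mathbf i}=S\cap\bigcap_{m\ge1}E_{m,i_m}.$$
By (4.6), the measures $\mu_{i_1\dots i_m}$ have mass at least $2/3$ and bounded $\beta$-energy. Their masses are then bounded as well, since $I$ is bounded. They are carried by compact sets decreasing to $S_{\mathbf i}$. Any weak limit point is thus a non-zero measure on $S_{\mathbf i}$, and it has finite $\beta$-energy by lower semicontinuity. Hence
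$$\dim_HS_{\mathbf i}\ge\beta\quad\text{for every infinite word }\mathbf i.\tag{4.7}$$

*Step 3: the cluster set at a point $t\in S_{\mathbf i}$.* The $m$-th term of the series
$$\sum_{m\ge1}\Big(\zeta^m_{u,h}(t)-\gamma_{i_m}\big(\chi(u/n_m,h/H_m)\big)\Big)$$
is at most $2^{-m}$ in norm on $\Delta$. Each term also tends to $0$ as $u\to\infty$, uniformly in $h$. Indeed, $\Pi_m$ is finite, so the numerator of $\zeta^m$ is bounded, while its denominator is at least $\sqrt{LLu}$. The whole series therefore tends to $0$.

Let $U_m=[2n_m,3n_m]$, and let $u\to\infty$, $h\to0$ within $\Delta$. Lemma 3.3(i) gives $|\zeta^0_{u,h}(t)|\le1+o(1)$. For $u\in U_m$, Lemma 3.3(ii) and (4.4) give the stronger bound $|\zeta^0_{u,h}(t)|\le C_1m^{-1/2}$. Consequently,
$$\begin{aligned}|\zeta_{u,h}(t)|&\le1+o(1)&&\text{if }u\notin\textstyle\bigcup_mU_m,\\ \zeta_{u,h}(t)&=\gamma_{i_m}\big(\chi(u/n_m,h/H_m)\big)+o(1)&&\text{if }u\in U_m.\end{aligned}$$

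Let $\Gamma_{\mathbf i}$ be the set of all limit points in $\overline{\mathbb R}{}^q$ of sequences $z_m\in\Gamma_{i_m}$. For large $n$ we have $(\tau_n,h)\in\Delta$ whenever $a_n\le h\le r_*$. So (4.2) yields $\mathcal C(t)\subset\mathbb B\cup\Gamma_{\mathbf i}$.

Conversely, take $n=\lfloor5n_m/2\rfloor$ with $m$ large. Then $\chi_1(\tau_n/n_m)=1$ and $H_m\ge a_n$. As $h$ runs through $[H_m,2H_m]$, the point $\gamma_{i_m}(\chi(\tau_n/n_m,h/H_m))$ runs through all of $\Gamma_{i_m}$. Together with part (a), this shows that
$$\mathcal C(t)=\mathbb B\cup\Gamma_{\mathbf i},\qquad t\in S_{\mathbf i}.\tag{4.8}$$

*Step 4: choice of the word.* Let $A$ be admissible and $\epsilon>0$. The open set $O=\{z\in\mathbb R^q:\varrho(z,A)<\epsilon\}$ is connected. To see this, identify $\overline{\mathbb R}{}^q$ with the closed unit ball by $z\mapsto z/(1+|z|)$. Then $O$ is the union, over $a\in A$, of the convex sets $\{z:|z|<1,\ |z-a|<\epsilon\}$. Two of these meet if their centers are less than $\epsilon$ apart, and any two points of $A$ are joined by a chain in $A$ with steps shorter than $\epsilon$.

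Since $0\in O$, some path $\Gamma_i$ lies in $O$ and passes within $\varrho$-distance $\epsilon$ of every point of $A$. Let $i_m\le m$ minimize the Hausdorff distance between $\Gamma_{i_m}$ and $A$. This distance tends to $0$, so $\Gamma_{\mathbf i}=A$.

By (4.7) and (4.8), with probability at least $1-3\delta$ we have $\dim_H\{t\in I:\mathcal C(t)=A\}\ge\beta$ for all admissible $A$ simultaneously. This assertion involves only the original sample, so Fubini's theorem removes the auxiliary randomization. Letting $\delta\downarrow0$ and $\beta\uparrow d$ along sequences proves (b). □

### 4.4. Proof of Proposition 2.2

The moment assumption implies (M) and $\Psi_p(y)\le Cy^{-p}$. By (4.2) we may work with $\zeta$.

*Upper bound.* Let $\omega>1$. Apply Lemma 3.2 to cubes containing $t$, with $\epsilon=\omega-1$, $\kappa=1/2$, $\rho=1$, $v=\omega^k$, $r=2^{-j}$ and $\lambda^2=4\omega\log k$. For $u\in(\omega^{k-1},\omega^k]$ only $O(k)$ values of $j$ are needed, and they all satisfy $N\ge c'k^{2/(p-2)}$ for some $c'>0$. Summed over these $j$, the bounds give
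$$O\big(k^{1-2\omega}+k^{-1}(\log k)^{-p/2}\big),$$
which is summable in $k$. Hence $\mathcal C(t)\subset\sqrt2\,\omega^2\mathbb B$ almost surely, and we let $\omega\downarrow1$.

*Lower bound.* Let $|z|<\sqrt2$ and $\epsilon>0$. For a large $R$ put $u_k=R^k$ and $h_j=R^{-j}$. Consider the pairs with $k/(4d)\le j\le k/(2d)$, so that $N:=u_kh_j^d\ge R^{k/2}$. Let $U_{k,j}$ be the part of the integral $M_{u_k}(t,h_j)$ over the region
$$\{u_{k-1}<s\le u_k,\ x\notin t+h_{j+1}[-1/2,1/2]^d\}.$$
These vectors are independent. Their covariance matrices are $N(c_R\mathrm{Id}+o(1))$, where $c_R\to1$ as $R\to\infty$.

For the remainder $M_{u_k}(t,h_j)-U_{k,j}$, inequality (3.1) applies with $\Lambda(G^2)\le CN/R$ and $\Lambda(G^p)\le CN$. If $R$ and $k$ are large, its norm exceeds $\epsilon\sqrt{2N\log k}$ with probability at most $k^{-3}+CN^{1-p/2}$. This is summable over our pairs.

We bound the law of $U_{k,j}$ from below by the blocking argument of de Acosta [1]. For a constant $\lambda>0$, split $(u_{k-1},u_k]$ into $\nu=\lceil2\lambda^{-2}\log k\rceil$ equal intervals. Then $U_{k,j}=\sqrt{N/\nu}\,(V_1+\dots+V_\nu)$ with i.i.d. $V_l$. By Lyapunov's condition, the law of $V_1$ tends to $\mathcal N(0,c_R\mathrm{Id})$, uniformly in $j$. For $\lambda$ large and then $k$ large, it follows that
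$$\mathbb P\{|V_1-\lambda z|<\epsilon\lambda\}\ge\tfrac12\exp\big(-\lambda^2|z|^2/(2c_R)\big).$$
Requiring this event for every $V_l$ gives
$$\mathbb P\Big\{\Big|\frac{U_{k,j}}{\sqrt{2N\log k}}-z\Big|<2\epsilon\Big\}\ge k^{-|z|^2/c_R-2\lambda^{-2}\log2+o(1)}\ge k^{-2},$$
provided $R$, $\lambda$ and $k$ are large. The sum over our pairs diverges. By the two Borel–Cantelli lemmas, $\mathcal C(t)$ almost surely contains a point within $3\epsilon$ of $z$. Taking countably many $z$ and $\epsilon$ completes the proof. □

### 4.5. Proof of Corollary 2.3 and Proposition 2.4

For $q=1$ we have $\lambda_+(t)=\max\mathcal C(t)$ and $\lambda_-(t)=-\min\mathcal C(t)$. The admissible sets are the closed subintervals of $[-\infty,\infty]$ containing $[-1,1]$. This gives Corollary 2.3.

For Proposition 2.4, apply Lemma 3.3 to the whole process $\Pi$. With probability at least $1-2\delta$ we obtain a set $S$ that has dimension at least $\beta$, by (3.3), and on which condition (i) of that lemma holds. Since
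$$LLn\le1+LL(nh^d)+LL(h^{-d}),$$
the error in (4.1) is $o(\sqrt{nh^dLL(nh^d)})$ as $h\to0$. So the upper limit in (2.1) is at most $1$ on $S$. It is at least $1$ at every point of $I$, by the fixed bandwidth LIL used in Section 4.1. Now let $\delta\downarrow0$ and $\beta\uparrow d$.

Finally, let $\varphi=(\varphi_1,1)$. By (V), $f_X$ is positive and continuous on $J$, and $f_X\,\mathbb E[\varphi_1(Y)|X=\cdot\,]$ is continuous. Thus $\mathbb E\hat\varphi_{n,h}(t)\to f_X(t)\,\mathbb E[\varphi(Y)|X=t]$ as $h\to0$. At a point satisfying (2.1), $\hat\varphi_{n,h_n}(t)$ has the same limit whenever $h_n\to0$ and $nh_n^d\to\infty$. The Nadaraya–Watson estimator is the ratio of its two coordinates. □
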